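# Certified Lemmas, Symmetric Learning and Recursion in Dominance Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

The dominance proof system of Bogaerts, Gocht, McCreesh, and Nordström certifies symmetry breaking, but it has no rule for reusing a derivation under a substitution. Its authors asked whether lemmas and symmetric learning can be certified efficiently with the existing rules. We show that they can, with a constant-factor overhead in the data that the checker has to process, provided that no solution is logged after an unchecked deletion. Lemmas may be nested, and may be proved using every rule of the system. Each symmetry is checked once per stretch of the proof, after which a symmetric image costs only the size of the constraint. Such a stretch must contain no order change, no unchecked deletion, and no redundance step that moves a variable of the symmetric formula. We also extend the soundness theorem to lemmas that introduce variables and invoke themselves on smaller arguments. For refuting CNF formulas, the resulting system is polynomially equivalent to the quantified calculus $G_2$, one level above the calculus $G_1$ that characterises dominance with orders given by a linear form.

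## 1. Introduction

Suppose that a solver has to colour the vertices $A$, $B$, $C$ of a triangle red, green, and blue. Once it has worked out that a red $A$ and a green $B$ force $C$ to be blue, it should get five more facts for free by permuting the colours. This is *symmetric learning*. The solver could also assume without loss of generality that $A$ is red, which is *symmetry breaking*. Both steps are correct. But if the solver permutes the colours in the second conclusion, it learns that $A$ is also green, and reports that no colouring exists. Such errors are hard to spot among millions of learned constraints, so one would like a machine-checkable proof that covers both kinds of reasoning.

Bogaerts, Gocht, McCreesh, and Nordström (2023) showed how to certify symmetry breaking. They added a dominance rule to the pseudo-Boolean proof system behind the checker *VeriPB*, and proved the system sound for optimisation problems. Anders et al. (2026) made the method faster by allowing auxiliary variables in orders. Kołodziejczyk and Thapen (2024) proved that, with orders given by a linear form, the system is equivalent to $G_1$, the first level above extended resolution in the hierarchy of quantified propositional calculi.

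Symmetric learning goes back to the symmetry rule of Krishnamurthy (1985), and is used in solvers such as that of Devriendt, Bogaerts, and Bruynooghe (2017). See Gaevoy (2026) for recent work on variants of the rule. Tchinda and Djamégni (2020) designed a proof format for symmetric learning, but it does not cover symmetry breaking. Repeating the derivation of every symmetric image is not a solution either, since each repetition can double the proof.

Bogaerts et al. (2023, Section 7) therefore asked whether symmetric learning, and lemmas more generally, can be handled efficiently by their existing rules. They also asked whether the redundance rule is enough for lemmas. For orders given by a linear form, a simulation with some polynomial overhead can be extracted from the work of Kołodziejczyk and Thapen, by formalising the soundness of the whole system in bounded arithmetic. We know of no earlier simulation with linear overhead.

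### 1.1 Our Contribution

We extend the soundness theorem of Bogaerts et al. to rules for lemmas and symmetric learning. We then show that these rules can be translated into the *unmodified* system with a constant-factor overhead (Theorem 6). The overhead is measured by the size of the constraints that a checker reads and writes, and we assume that no solution is logged after an unchecked deletion.

A lemma may be proved using all rules, arbitrary orders, and earlier lemmas, and each use costs only the size of its statement. Eliminating lemmas adds no dominance steps, so redundance is indeed enough.

For symmetric learning the statement of the lemma would contain the whole formula, which is too much to pay at every step. We show that it suffices to check each symmetry once per *session*, and then to pay only for the learned constraints. A session is a stretch of the proof with no order change, no unchecked deletion, and no redundance step that moves a variable of the symmetric formula. Symmetry breaking by dominance is allowed inside it.

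Finally, we consider lemmas that introduce new variables and may invoke themselves on smaller arguments. We prove that they are sound, and that they give a refutation system equivalent to $G_2$ (Theorem 10). This system simulates those of Bogaerts et al. and of Anders et al. Whether $G_2$ is strictly stronger than $G_1$ is a well-known open problem, which we do not settle.

Our proofs use several earlier ideas. Passing a counterexample backwards through a proof is how extended Frege simulates the substitution rule (Krajíček & Pudlák, 1989). Computing a better assignment in extension variables, and then using it as a dominance witness, is due to Kołodziejczyk and Thapen (2024). We also follow their plan for comparing a system with a quantified calculus, with the game induction principle of Skelley and Thapen (2011) in place of local search.

After preliminaries in Section 2, we present the new rules in Section 3. Sections 4 and 5 eliminate lemmas and symmetric learning, respectively. Section 6 treats recursion, and Section 7 lists some open problems.

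## 2. Preliminaries

A *constraint* $A$ is an integer inequality $\sum_i c_i\ell_i\ge d$ over literals, normalised so that all $c_i$ are positive. A *formula* is a collection of constraints. As in VeriPB, constraints carry identifiers, so that copies are kept apart. The negation $\neg A$ is again a constraint, and $\bot$ denotes $0\ge1$. For a literal $w$, the *guarded* constraint $w\Rightarrow A$ is
$$\max(d,0)\,\overline w+\textstyle\sum_i c_i\ell_i\ge d .$$
We often write clauses as implications. A *substitution* $\omega$ maps variables to literals or truth values, and it *moves* $z$ if $\omega(z)\neq z$. The image of $A$ under $\omega$ is $A|_\omega$.

We write $\Gamma\vdash\Delta$ for a cutting planes derivation of all constraints in $\Delta$ from $\Gamma$. Following Bogaerts et al., such a derivation may use reverse unit propagation (RUP) and proof by contradiction.

Let $f$ be a linear objective to be minimised subject to a formula $F$. A *configuration* consists of a core set $\mathcal C$, a derived set $\mathcal D$, a bound $v$, and a formula $\mathcal O$ that defines a preorder $\preceq$ on the values of some *ordered variables* $\vec z$. Let $\Phi=\mathcal C\cup\mathcal D\cup\{f\le v-1\}$, where the last constraint is omitted if $v=\infty$. The rules of Bogaerts et al. are as follows.

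- *Implicational derivation* adds $C$ to $\mathcal D$ if $\Phi\vdash C$.
- *Redundance* adds $C$ to $\mathcal D$, given a *witness* substitution $\omega$ with
$$\Phi\cup\{\neg C\}\vdash(\mathcal C\cup\mathcal D\cup\{C\})|_\omega\cup\{f|_\omega\le f\}\cup\mathcal O(\vec z|_\omega,\vec z).$$
- *Dominance* adds $C$ to $\mathcal D$, given a witness $\omega$ with
$$\Phi\cup\{\neg C\}\vdash\mathcal C|_\omega\cup\{f|_\omega\le f\}\cup\mathcal O(\vec z|_\omega,\vec z)\quad\text{and}\quad\Phi\cup\{\neg C\}\cup\mathcal O(\vec z,\vec z|_\omega)\vdash\bot .$$
- *Bound update* lowers $v$ to the objective value of a given solution of $\mathcal C$.
- *Transfer* copies constraints from $\mathcal D$ to $\mathcal C$.
- *Deletion* from $\mathcal D$ is always allowed. *Checked deletion* removes a core constraint that is derivable by redundance from the rest of the core, with an empty derived set. *Unchecked deletion* removes any core constraints and empties $\mathcal D$.
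- *Order change* replaces $\mathcal O$ and $\vec z$ when $\mathcal D$ is empty, given derivations of reflexivity and transitivity.

A *proof* for $(F,f)$ starts with $\mathcal C=F$, $\mathcal D=\emptyset$, $v=\infty$ and the trivial order, and ends with $\bot\in\mathcal C\cup\mathcal D$. A *refutation* is a proof with objective $0$ and no bound update. Proofs that use only the rules above are called *plain*.

**Theorem 1** (Bogaerts et al., 2023, Theorems 2 and 3). *If a plain proof for $(F,f)$ ends with bound $v^*$, then every solution of $F$ has value at least $v^*$. If it has no unchecked deletion, then $v^*$ is the optimal value, where $v^*=\infty$ means that $F$ is unsatisfiable.*

The proof maintains an invariant called (weak) validity. The only part of the invariant that involves $\mathcal D$ is the following.

> **(V)** For every solution $\alpha$ of $\mathcal C\cup\{f\le v-1\}$ there is a solution $\beta$ of $\Phi$ with $\beta\preceq\alpha$ and $f(\beta)\le f(\alpha)$.

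Theorem 1 therefore extends to any rule that only enlarges $\mathcal D$ and preserves (V).

**Cost.** The size $|A|$ of a constraint is one plus its number of terms plus the total bit length of its numbers. A step of a derivation costs the total size of the constraints that it reads and writes. The summands of a linear combination are measured after scaling, and a RUP step lists and reads the constraints that take part in the propagation.

A witness $\omega$ *disturbs* a constraint if the constraint has a literal $\ell$ with $\omega(\ell)\notin\{\ell,1\}$. The image of an undisturbed constraint follows from it by adding literal axioms, so a checker with occurrence lists never needs to visit it. Likewise, $\mathcal O(\vec z|_\omega,\vec z)$ holds by reflexivity if no ordered variable is moved. We therefore charge a redundance, dominance, or checked deletion step for the following:

- the constraint $C$, the witness, and the derivations supplied;
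- the disturbed constraints that must be preserved, and their images;
- the objective and the order, each only if one of its variables is moved.

Any other step costs the size of the data that it handles. The *cost* of a proof is the size of the input plus the costs of all steps. Input and output proofs are always measured in this same way.

**Gates.** For a constraint $A$ and a fresh variable $t$, the constraints $t\Rightarrow A$ and $\overline t\Rightarrow\neg A$ can be added by redundance, with witnesses $t\mapsto0$ and $t\mapsto1$ (Gocht & Nordström, 2021). This costs $O(|A|)$. We call $t$ a *gate* and denote it by $[A]$.

Boolean functions are built from gates for binary conjunctions and disjunctions. If $o$ is the output of a chain computing $\ell_1\vee\dots\vee\ell_k$, then the clauses $\ell_i\to o$ and $o\to\bigvee_i\ell_i$ are derivable at total cost $O(k)$. The dual statement holds for conjunctions.

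We use two more facts throughout. First, an implication between constantly many constraints of constant size has a derivation of constant cost, since cutting planes is implicationally complete. Second, from $\sum_i c_i\ell_i\ge d$ and clauses $\ell_i\to\ell_i'$, one linear combination of linear cost yields $\sum_i c_i\ell_i'\ge d$. We call this *replacement*.

## 3. A Proof System for Lemmas and Symmetric Learning

The error in the introduction came from applying a substitution to a constraint that was not implied by the formula. Both of our rules avoid it by substituting only in implications that hold for all assignments.

### 3.1 Lemma Rule

**Definition 2** (Lemma rule). A *proof with lemmas* consists of formulas $H_1,H_2,\dots$, called *lemmas*, each with a refutation, followed by a main proof for $(F,f)$. All of these may use the following rule in addition to the plain ones. If $H$ is an earlier lemma, $\sigma$ is a substitution, and
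$$\Phi\cup\{\neg C\}\vdash H|_\sigma, \tag{1}$$
then $C$ may be added to $\mathcal D$. The step is charged for $C$, $H$, $H|_\sigma$, and the derivation (1).

The statement that $C_1,\dots,C_m$ imply $D$ is the lemma $\{C_1,\dots,C_m,\neg D\}$. With it, the rule derives $D|_\sigma$ from $C_1|_\sigma,\dots,C_m|_\sigma$.

**Proposition 3.** *Every lemma is unsatisfiable, and Theorem 1 holds for the main proof of a proof with lemmas.*

*Proof.* We use induction on the list of lemmas. If $H$ is unsatisfiable, then so is $H|_\sigma$, and (1) shows that $\Phi$ implies $C$. Hence the step preserves (V). So Theorem 1 applies to the next refutation, and finally to the main proof. ∎

### 3.2 Symmetric Learning Rule

**Definition 4** (Symmetric derivation). A *symmetric derivation* from a formula $H$ is a sequence of *lines* $L_1,\dots,L_m$ over the variables of $H$ that begins with the constraints of $H$. Every other line $L_i$ is either derived from earlier lines by cutting planes, or obtained by a *symmetric step* $L_i=L_j|_\sigma$, where $j<i$ and $\sigma$ has already been declared.

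A substitution $\sigma$ over the variables of $H$ may be *declared* as soon as $A|_\sigma$ is a line for every $A\in H$ that contains a variable moved by $\sigma$. The declaration is charged for $\sigma$, these constraints $A$, and their images. A symmetric step costs only $|L_j|+|L_i|$. The initial lines and the cutting planes steps are charged as usual.

A syntactic symmetry of $H$ can be declared at once. The definition also covers substitutions that are not permutations, or for which $H|_\sigma$ first has to be derived.

**Definition 5** (Symmetric learning rule). A *session* is a contiguous part of a proof, together with a symmetric derivation from a formula $H$ that is contained in $\mathcal C\cup\mathcal D$ when the session begins. A session contains no order change, no unchecked deletion, and no redundance step whose witness moves a variable of $H$. During the session, any line $L_i$ may be added to $\mathcal D$ at cost $|L_i|$. The symmetric derivation itself is charged once.

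Dominance steps, checked deletions, bound updates, lemmas, and definitions of fresh variables are all allowed in a session. In particular, once the order is loaded, the symmetry breaking derivations of Bogaerts et al. can be interleaved with symmetric learning. In our example, the constraint that $A$ is red can be added to $\mathcal D$, but it does not become a line.

### 3.3 Soundness and Elimination

A *modular proof* is a proof with lemmas in which the main proof and the refutations may contain sessions.

**Theorem 6.** *Consider a modular proof for $(F,f)$ with cost $T$ and final bound $v^*$.*

1. *Every solution of $F$ has value at least $v^*$. If the main proof has no unchecked deletion, then $v^*$ is the optimal value.*
2. *Suppose that the main proof has no bound update after an unchecked deletion. Then a plain proof for $(F,f)$ with final bound $v^*$ and cost $O(T)$ can be computed in polynomial time. It has one additional dominance step per session, with an order consisting of one inequality with unit coefficients. It uses unchecked deletion only if the modular proof does.*

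The constant in $O(T)$ is absolute. In particular, it does not depend on the number of lemmas or on how deeply they are nested. We prove the theorem in the next two sections.

## 4. Eliminating Lemmas with Redundance-Based Strengthening

**Proposition 7.** *Part 2 of Theorem 6 holds for proofs without sessions.*

The plain proof replays every refutation once, starting with the last. Each refutation runs on its own variables, under the assumption that they hold a counterexample to its lemma. If an application of an earlier lemma fails, a redundance step writes a counterexample into the variables of that lemma and switches off the current refutation. The first lemma has no earlier lemma to pass a counterexample to, which gives the contradiction.

### 4.1 Turning the Main Proof into a Lemma

Let the lemmas be $H_1,\dots,H_{q-1}$, with refutations $P_1,\dots,P_{q-1}$. If $v^*=\infty$, then ignoring the objective turns the main proof into a refutation $P_q$ of $H_q=F$.

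Otherwise, let $B$ be the constraint $f\le v^*-1$ and put $H_q=F\cup\{B\}$. We obtain $P_q$ by keeping $B$ in the core throughout and omitting all bound updates. Whenever a premise $f\le v-1$ is read, we derive it from $B$, which is possible because $v\ge v^*$. A witness $\omega$ that disturbs $B$ moves a variable of $f$, so its step was already charged for $f$. The image $B|_\omega$ is then the sum of $B$ and $f|_\omega\le f$. Thus $P_q$ has cost $O(T)$.

When $v^*<\infty$ we also need a solution of $F$ of value $v^*$. Take the assignment $\alpha$ of the last bound update and go backwards through the main proof, maintaining that $\alpha$ satisfies the core and that $f(\alpha)\le v^*$. All earlier bounds exceed $v^*$, so $\alpha$ satisfies every earlier premise $f\le v-1$.

By assumption we meet no unchecked deletion, so only checked deletions can enlarge the core as we go back. If $\alpha$ falsifies the deleted constraint, we replace it by $\alpha\circ\omega$, where $\omega$ is the witness of the deletion. We end with a solution of $F$ of value at most $v^*$. Its value is exactly $v^*$ by Proposition 3. The plain proof begins by logging this solution.

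### 4.2 Recording Counterexamples

Rename variables so that $P_1,\dots,P_q$ and $(F,f)$ have pairwise disjoint sets of variables. For each $k$ take fresh variables $a_k$ and $b_k$. Informally, $a_k$ says that the variables of $P_k$ hold a counterexample, and $b_k$ says that lemma $k$ has been blamed for a false conclusion.

Suppose that $P_k$ applies the lemma rule $s$ times, using lemmas $j(1),\dots,j(s)<k$ in this order. Put $\lambda_1=\rho_s=0$, and let $\lambda_2,\dots,\lambda_s$ and $\rho_1,\dots,\rho_{s-1}$ be fresh variables private to $k$. We use the constraints
$$a_k\Rightarrow A\qquad(A\in H_k), \tag{2a}$$
$$\lambda_{i+1}\to\lambda_i\vee b_{j(i)}\qquad(1\le i<s), \tag{2b}$$
$$\rho_i\to b_{j(i+1)}\vee\rho_{i+1}\qquad(1\le i<s), \tag{2c}$$
and the clauses
$$M_{k,i}:\qquad b_k\to a_k\vee\lambda_i\vee b_{j(i)}\vee\rho_i .$$
If $s=0$, then $M_{k,1}$ is $b_k\to a_k$.

Given (2b) and (2c), each $M_{k,i}$ implies $b_k\to a_k\vee b_{j(1)}\vee\dots\vee b_{j(s)}$. This long clause would have to be read at every application, at quadratic total cost. Instead we keep only the short clause $M_{k,i}$ that belongs to the next application.

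For $k=1,\dots,q$, we add the following by redundance:

- the constraints (2a), with witness $a_k\mapsto0$;
- the clauses (2b) for increasing $i$, with witness $\lambda_{i+1}\mapsto0$;
- the clauses (2c) for decreasing $i$, with witness $\rho_i\mapsto0$;
- the clause $M_{k,1}$, with witness $b_k\mapsto0$.

Each witness satisfies the new constraint and disturbs no earlier one.

Next we add $b_q\ge1$ by redundance. The witness sets $a_q$ and $b_q$ to $1$ and maps the variables of $H_q$ to the original variables of $(F,f)$. It disturbs $M_{q,1}$, which it satisfies, and the constraints (2a) for $q$. The images of the latter are $F$ and, if $v^*<\infty$, the constraint $f\le v^*-1$. All of these are available. We move everything to the core.

### 4.3 Replaying the Refutations

We now run phases $k=q,q-1,\dots,1$. In phase $k$, each core or derived constraint $A$ of $P_k$ is represented by $a_k\Rightarrow A$ in the same set, and the order is that of $P_k$. All other constraints are in the core and contain no variable of $P_k$. This holds at the start of the phase, since (2a) represents the initial core $H_k$.

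**Plain rules.** Suppose that $P_k$ adds $C$, or removes it by checked deletion. We apply the same rule to $a_k\Rightarrow C$, with the same witness $\omega$ if there is one. An implicational step is done by contradiction.

In each case the premise $\neg(a_k\Rightarrow C)$ yields $a_k\ge1$ by RUP and $\neg C$ by adding a literal axiom. Using $a_k\ge1$, we remove the guard from every premise that the original derivation reads, and then repeat that derivation. This gives the obligations on the order, as well as $A|_\omega$ for each constraint $A$ that needs it. Adding a multiple of $\overline{a_k}\ge0$ gives $(a_k\Rightarrow A)|_\omega$. The witness disturbs no other constraint and moves no variable of $f$. Hence the cost grows by a constant factor.

Transfers, order changes, and all other deletions are copied directly.

**Lemma rule.** Suppose that the $i$th application derives $C$ using $H_j$ and $\sigma$, where $j=j(i)$. At this point $M_{k,i}$ is the only constraint that contains the positive literal $a_k$. We add $a_k\Rightarrow C$ by redundance, with the witness
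$$\{\,y\mapsto\sigma(y): y\text{ a variable of }H_j\,\}\cup\{\,a_j\mapsto1,\ b_j\mapsto1,\ a_k\mapsto0\,\}.$$
This witness satisfies the new constraint, and moves no ordered variable and no variable of $f$. It does not disturb the constraints guarded by $a_k$, since it maps $\overline{a_k}$ to $1$. Phase $j$ has not yet started, so only the following constraints are disturbed.

- The clause $M_{k,i}$ is satisfied by $b_j\mapsto1$.
- The clause $M_{j,1}$ is satisfied by $a_j\mapsto1$.
- The constraints (2a) for $j$ have images $H_j|_\sigma$. We obtain these by repeating (1) as above.

If $i<s$, we then replace $M_{k,i}$ by $M_{k,i+1}$ in two steps of constant cost.

First we add $M_{k,i+1}$ with witness $\lambda_{i+1}\mapsto1$, and move it to the core. The only obligation is $\lambda_i\vee b_{j(i)}$, coming from (2b). The negation of $M_{k,i+1}$ makes $b_k$ true and $a_k$ false, and makes $\rho_i$ false by (2c). So the obligation follows from $M_{k,i}$.

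Then we remove $M_{k,i}$ by checked deletion with witness $\rho_i\mapsto1$. The only obligation is $b_{j(i+1)}\vee\rho_{i+1}$, coming from (2c). The negation of $M_{k,i}$ makes $b_k$ true and $a_k$ false, and makes $\lambda_{i+1}$ false by (2b). So the obligation follows from $M_{k,i+1}$, using only core constraints.

**End of a phase.** When $P_k$ reaches $\bot$, we have $\overline{a_k}\ge1$. We put this in the core, empty the derived set, and restore the trivial order. The guarded constraints that remain in the core are never disturbed again.

After phase $1$, the core contains $b_q\ge1$ and, for every $k$, the unit $\overline{a_k}\ge1$, the clauses (2b) and (2c), and one clause $M_{k,i}$. If $b_1,\dots,b_{k-1}$ are false, then unit propagation falsifies all $\lambda_i$ and $\rho_i$ of lemma $k$, and then $b_k$. So one RUP step of cost $O(T)$ derives $\bot$. This proves Proposition 7. ∎

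## 5. Symmetric Learning with Dominance-Based Strengthening

Fix a symmetric derivation $L_1,\dots,L_m$ from $H$, of cost $S$. We turn the whole derivation into one lemma. Take fresh variables $p_j$ and $r_j$ for $1\le j\le m$, and put $r_0=1$. Let $H^*$ consist of $H$, the unit $\overline{r_m}\ge1$, and
$$p_j\Rightarrow\neg L_j,\qquad r_j\to r_{j-1},\qquad r_{j-1}\to r_j\vee p_j\qquad(1\le j\le m). \tag{3}$$
A solution of $H^*$ is a solution of $H$ together with a pointer to a false line, written in unary in the variables $r_j$.

**Proposition 8.** *The formula $H^*$ has a plain refutation of cost $O(S)$ with no unchecked deletion and one dominance step, whose order compares the values of $\sum_j r_j$.*

If a line $L_j|_\sigma$ is false, then applying $\sigma$ makes the earlier line $L_j$ false, and the pointer can be moved down. We cannot afford one dominance step for each such move, since every step would have to preserve (3). So we compute the move with a circuit of linear size and use that circuit as a single witness.

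### 5.1 Selecting a Substitution

We first load the order. Its reflexivity and transitivity derivations cost $O(m)$.

Let $t_i=[L_i]$. For a declared $\sigma$, let $h_\sigma$ be the conjunction of the gates of the lines required by its declaration. For each symmetric step $L_i=L_j|_\sigma$, define
$$e_i=h_\sigma\wedge\overline{t_i}\wedge r_j ,$$
and let $w_\sigma$ be the disjunction of the $e_i$ over all steps that use $\sigma$.

Let $Z_\sigma$ consist of the variables moved by $\sigma$, the variables of all $A\in H$ that contain a moved variable, and the variables of all lines to which $\sigma$ is applied. Then $\sum_\sigma|Z_\sigma|=O(S)$.

We define gates $g_\sigma$ in order of declaration, together with a chain for each variable $z$ of $H$. If $\sigma_1,\dots,\sigma_k$ are the substitutions with $z\in Z_{\sigma_l}$, in that order, the chain is
$$\pi^z_0=0,\quad z_0=z,\qquad \pi^z_l=\pi^z_{l-1}\vee g_{\sigma_l},\quad z_l=\text{if }g_{\sigma_l}\text{ then }\sigma_l(z)\text{ else }z_{l-1}.$$
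The gate $g_\sigma$ is the conjunction of $w_\sigma$ and, for each $z\in Z_\sigma$, the negation of $\pi^z_{l-1}$, where $l$ is the position of $\sigma$ in the list of $z$. Thus every exclusion between substitutions that we need is part of a definition, and does not have to be derived. Put $z'=z_k$, $\delta_z=z\oplus z'$, and $g=\bigvee_\sigma g_\sigma$.

We claim that the following are derivable at total cost $O(S)$:
$$g_\sigma\to(z'\leftrightarrow\sigma(z))\qquad(z\in Z_\sigma), \tag{4a}$$
$$\delta_z\to\textstyle\bigvee_{\sigma\text{ moves }z}g_\sigma . \tag{4b}$$

The gate $\pi^z_l$ implies both $\pi^z_{l+1}$ and $\overline{g_{\sigma_{l+1}}}$, and the latter gives $z_{l+1}\leftrightarrow z_l$. Downward induction on $l$ therefore yields $\pi^z_l\to(z'\leftrightarrow z_l)$, at constant cost per step. Since $g_{\sigma_l}$ implies $\pi_l^z$ and $z_l\leftrightarrow\sigma_l(z)$, we get (4a).

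Upward induction yields $\overline{\pi^z_l}\to(z_l\leftrightarrow z)$, and hence $\delta_z\to\pi^z_k$. If $\sigma_l$ fixes $z$, then (4a) gives $g_{\sigma_l}\to\overline{\delta_z}$. Now (4b) follows by RUP at cost $O(k+1)$.

Finally, we define the new pointer. Let $p'_j$ be the disjunction of $g_\sigma\wedge e_i$ over all symmetric steps $L_i=L_j|_\sigma$ with premise $L_j$. Put $r'_0=1$ and $r'_j=r'_{j-1}\wedge\overline{p'_j}$.

### 5.2 Applying the Dominance Rule

We derive $\overline g\ge1$ by dominance. The witness maps every variable of $H^*$ to its primed version, and we write $A'$ for the image of $A$.

**The constraints of $H$.** Let $A\in H$, and suppose that $\sigma$ moves a variable of $A$. The gate $g_\sigma$ implies $h_\sigma$, and hence $A|_\sigma$. All variables of $A$ are in $Z_\sigma$, so (4a) and replacement give $A'$. This derives $g_\sigma\to[A']$ at cost $O(|A|+|A|_\sigma|)$, once $g_\sigma\to h_\sigma$ has been derived by RUP.

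Now assume that $[A']$ is false. Then all these $g_\sigma$ are false, so (4b) gives $z'\leftrightarrow z$ for every variable $z$ of $A$. Replacement turns $A$ into $A'$, a contradiction. If $n_A$ substitutions move a variable of $A$, this part costs $O((1+n_A)|A|)$. The declarations were charged for all these amounts, so the total is $O(S)$.

**The constraints (3).** For a step $L_i=L_j|_\sigma$, the gate $e_i$ implies $\neg L_j|_\sigma$. By (4a) and replacement, $g_\sigma\wedge e_i$ implies that $[L_j']$ is false. This costs $O(|L_i|+|L_j|)$. RUP then shows that $p_j'$ implies the same, which gives $p'_j\Rightarrow\neg L'_j$. The images of the two clauses in (3) follow from the definition of $r'_j$.

**The order.** Define $Q_{m+1}=0$ and $Q_l=p'_l\vee Q_{l+1}$. We derive the following in turn.

1. $p'_l\to r_l$, from the definition of the $e_i$.
2. $Q_l\to r_l$, by downward induction using $r_{l+1}\to r_l$.
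3. $g\to Q_1$. Indeed, each $g_\sigma\wedge e_i$ for a step using $\sigma$ implies some $p'_j$, and hence $Q_1$. RUP gives first $g_\sigma\to Q_1$ and then $g\to Q_1$.
4. $g\wedge r'_l\to Q_{l+1}$, by upward induction starting from item 3.

Each item costs $O(S)$ in total. Now assume $g$. Items 2 and 4 give $r'_l\to r_l$. Moreover, $p'_l$ implies both $r_l$ and $\overline{r'_l}$. Hence $r_l-r'_l\ge p'_l$ for every $l$. Item 3 gives $\sum_l p'_l\ge1$, and summing yields
$$\textstyle\sum_l r_l-\sum_l r'_l\ge1 .$$
This proves both obligations on the order. The last obligation, $\overline{r'_m}\ge1$, follows from $r'_m\to r_m$.

### 5.3 Replaying the Derivation

From $\overline g\ge1$ we get that all $g_\sigma$ are false. Then all $\pi^z_l$ are false, hence so are all $w_\sigma$, and hence so are all $e_i$.

We now derive $L_i$, $t_i$, and $r_i$ by induction on $i$. Lines of $H$ are in the core, and cutting planes steps are repeated. When $\sigma$ is declared, the lines that it requires have been derived, so we obtain $h_\sigma$. For a symmetric step $L_i=L_j|_\sigma$ we know $h_\sigma$, $r_j$, and $\overline{e_i}$, which give $t_i$ and so $L_i$. In every case $L_i$ gives $t_i$ and $\overline{p_i}$, and then $r_{i-1}$ and (3) give $r_i$.

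In the end $r_m$ contradicts $\overline{r_m}\ge1$. This proves Proposition 8. ∎

### 5.4 Removing the Sessions

*Proof of Theorem 6.* For each session, put its formula $H^*$ at the front of the list of lemmas, with the refutation from Proposition 8.

At the start of the session, define gates $t_j=[L_j]$ and $u_j=u_{j-1}\wedge t_j$, where $u_0=1$. Derive $u_m\ge1$ by the lemma rule for $H^*$, with the substitution $p_j\mapsto\overline{t_j}$, $r_j\mapsto u_j$. This is allowed because $H$ is present, the images of (3) follow from the gate definitions, and the image of $\overline{r_m}\ge1$ is the negated conclusion. From $u_m$, derive all $u_j$, $t_j$, and $L_j$. The total cost is $O(S)$.

Keep these constraints in $\mathcal D$ until the session ends, and then delete them. No rule in the session forces $\mathcal D$ to be emptied, and no redundance step disturbs them. Dominance steps, checked deletions, and bound updates have no obligations concerning $\mathcal D$. So all steps remain valid at the same cost, and every use of the symmetric learning rule just copies a constraint.

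We now have a proof with lemmas, without sessions, of cost $O(T)$. Part 1 follows from Proposition 3, and part 2 from Proposition 7. ∎

## 6. Recursive Lemmas

The dominance rule repairs an assignment by passing to a smaller one, and it never returns to the assignment it started from. Many inductive arguments do return: they solve a smaller instance and then adapt its solution. We now add a rule for this kind of reasoning and determine its strength.

### 6.1 Call Rule

**Definition 9** (Call rule). A *procedure* has input variables $\vec x$, output variables $\vec y$, a formula $K(\vec x,\vec y)$, an integer linear form $\mu(\vec x)$, and a body. The body is a sequence of steps that starts from the empty formula with objective $0$ and ends with $K\subseteq\mathcal C\cup\mathcal D$. It has no bound update, and none of its witnesses moves an input variable.

A *proof with procedures* is a list of procedures followed by a main proof. All of them may use the following rule in addition to the plain ones. Let $w$ and $\vec u$ be literals or truth values. Let $\vec y\,'$ be distinct variables that do not occur in the configuration, the objective, $w$, $\vec u$, or the current inputs. A *call* adds $w\Rightarrow A$ to $\mathcal D$ for all $A\in K(\vec u,\vec y\,')$. The procedure called must be an earlier one or the current one. In the latter case we require
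$$\mathcal C\cup\mathcal D\cup\{w\ge1\}\vdash\mu(\vec u)\le\mu(\vec x)-1 . \tag{5}$$

The intended meaning of a procedure is that every input has an output satisfying $K$. Proofs with procedures can clearly be checked in polynomial time.

Recall that $G_i$ is the sequent calculus for quantified Boolean formulas, restricted to formulas in $\Sigma^q_i\cup\Pi^q_i$. One refutation system *simulates* another if refutations in the second can be translated to the first in polynomial time.

**Theorem 10.** *Theorem 1 holds for the main proof of a proof with procedures. As a refutation system for CNF formulas, proofs with procedures simulate $G_2$ and are simulated by $G_2$.*

We use Cook's theory $\mathrm{PV}$ of polynomial-time reasoning, and the theory $T^2_2$, which proves induction for $\Pi^b_2$ formulas (Buss, 1986). We need three known results.

**Fact 11.**

(a) (Cook, 1975) *The propositional translations of a universal theorem of $\mathrm{PV}$ have extended resolution proofs that can be constructed in polynomial time.*

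(b) (Krajíček & Pudlák, 1990) *The theory $T^2_2$ proves that every CNF formula with a $G_2$-refutation is unsatisfiable. Moreover, $G_2$ simulates every refutation system whose soundness is provable in $T^2_2$.*

(c) (Skelley & Thapen, 2011; game induction with two turns) *Suppose that $T^2_2$ proves $\forall c\,\theta(c)$, where $\theta$ is a polynomial-time predicate. Then there are a polynomial-time predicate $W$ and polynomial-time functions $N,U,V,\varphi,\psi$, all with parameter $c$, such that $\mathrm{PV}$ proves that $\neg\theta(c)$ implies*
$$W(0,u,U(u)), \tag{6a}$$
$$0<i\le N\ \wedge\ W(i-1,\varphi(i,u),y)\ \to\ W(i,u,\psi(i,u,y)), \tag{6b}$$
$$\neg W(N,V,y) \tag{6c}$$
*for all $i$, $u$, and $y$.*

In (c), $W(i,u,y)$ says that the second player wins game $i$ when the moves are $u$ and $y$. We count an out-of-range move as losing, so that moves may range over all strings of a fixed polynomial length.

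### 6.2 Soundness and Simulation by $G_2$

We argue inside $T^2_2$, coding assignments as bit strings on all variables of the proof. Cutting planes derivations are provably sound in $\mathrm{PV}$, so every order in the proof is provably a preorder.

Rank the pairs of a procedure number $k$ and an input $\xi$ lexicographically by $(k,\mu_k(\xi))$. Ranks can be coded as numbers of polynomial length. The statement that every pair of rank less than $t$ has an output is $\Pi^b_2$, and we prove it by induction on $t$.

So fix $k$ and $\xi$, and assume that all pairs of smaller rank have outputs. Consider only assignments that give the inputs the value $\xi$. This class is closed under the witnesses of the body. By a second $\Pi^b_2$ induction, on the steps of the body, we show the following.

> **(I)** The core has a solution, and for every solution $\alpha$ of $\mathcal C$ there is a solution $\beta\preceq\alpha$ of $\mathcal C\cup\mathcal D$.

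Implicational steps and deletions from $\mathcal D$ are immediate. After an order change or an unchecked deletion, $\mathcal D$ is empty and we take $\beta=\alpha$. After a transfer the core still has a solution, because $\mathcal C\cup\mathcal D$ had one. For redundance, we replace $\beta$ by $\beta\circ\omega$ if it falsifies the new constraint. For checked deletion, we first replace $\alpha$ by $\alpha\circ\omega$ if it falsifies the deleted constraint.

For a call, nothing is needed if $\beta$ falsifies $w$. Otherwise the called pair has smaller rank, either because the procedure is earlier or by (5). We reassign $\vec y\,'$ to an output for that pair. This affects neither the existing constraints nor the order.

For dominance, let $X$ be the set of solutions $\beta\preceq\alpha$ of $\mathcal C\cup\mathcal D$, which is nonempty by (I). Let $\prec$ be the strict part of $\preceq$. We claim that $X$ has a $\prec$-minimal element. This is the ordering principle, which Chiari and Krajíček (1998) proved in $T^2_2$ for total orders.

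Suppose that $X$ has no minimal element. We show by $\Pi^b_2$ induction on $t$ that every $\beta\in X$ has some $\gamma\in X$ with $\gamma\prec\beta$ and with code at least $t$. The case $t=0$ is our assumption. If the $\gamma$ given by the induction hypothesis has code exactly $t$, apply the hypothesis to $\gamma$. The result differs from $\gamma$, so its code is at least $t+1$, and it is below $\beta$ by transitivity. When $t$ exceeds all codes we have a contradiction.

Now let $\beta$ be minimal in $X$. If it falsified the new constraint, then $\beta\circ\omega$ would satisfy $\mathcal C$ and we would have $\beta\circ\omega\prec\beta$. By (I), some element of $X$ would then be strictly below $\beta$. So $\beta$ satisfies the new constraint.

At the end of the body, (I) gives an output for $\xi$, which completes the outer induction. Thus every procedure has an output for every input. The argument for calls then shows that calls in the main proof preserve (V), which proves the first claim of Theorem 10.

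For a refutation of a satisfiable CNF formula, (I) would hold at the start of the main proof and hence at its end, which is impossible. So $T^2_2$ proves the system sound, and $G_2$ simulates it by Fact 11(b).

### 6.3 Simulating $G_2$

Let $P$ be a $G_2$-refutation of a CNF formula $\Gamma(\vec x)$. Let $\theta(\Gamma,P,\vec x)$ say that if $P$ is a $G_2$-refutation of $\Gamma$, then $\vec x$ falsifies $\Gamma$. By Fact 11(b), we can apply Fact 11(c) to $\theta$.

Fix $\Gamma$ and $P$ to the given values. By Fact 11(a), we obtain circuits for $W,N,U,V,\varphi,\psi$ with parameters $\vec x$, and extended resolution proofs that $\Gamma(\vec x)$ implies (6a)–(6c). These proofs can be repeated on any arguments using gates and RUP. Two copies of a circuit with equal inputs are proved equal gate by gate.

We use one procedure. Its inputs are $\vec x$ and the bits of $i$ and $u$, and $\mu$ is the binary value of $i$. Its outputs are the bits of $y$ and the gates of a circuit for
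$$\Gamma(\vec x)\wedge i\le N\ \to\ W(i,u,y). \tag{7}$$
The formula $K$ consists of the definitions of these gates and a unit asserting that the circuit is true.

The body first defines gates for $w=\Gamma(\vec x)\wedge(0<i\le N)$, for $u^-=\varphi(i,u)$, and for $i^-=i-1$. If $i$ has bits $i_0,\dots,i_{n-1}$, the decrement circuit has borrow bits $d_0=1,d_1,\dots,d_n$ satisfying
$$i_l-d_l=i^-_l-2d_{l+1}.$$
Summing with weights $2^l$ gives $\mu(i)-1=\mu(i^-)-2^nd_n$. Since $w$ implies $i>0$, it implies $d_n=0$, and we obtain (5).

The body now calls the procedure itself on $(\vec x,i^-,u^-)$ with guard $w$, and receives an output $y^-$. By (7) for this call, $w$ implies $W(i-1,\varphi(i,u),y^-)$. Define $y$ to be $U(u)$ if $i=0$, and $\psi(i,u,y^-)$ otherwise. Then define the gates of $K$. The statement (7) follows from (6a) when $i=0$, and from (6b) when $i>0$. Every witness in the body moves only a fresh gate, so the inputs are never moved.

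The main proof starts from $\Gamma$, defines $N$ and $V$, and calls the procedure on $(\vec x,N,V)$ with guard $1$. It obtains $y$ with $W(N,V,y)$, which contradicts (6c). The whole construction takes polynomial time. This proves Theorem 10. ∎

### 6.4 Relation to Earlier Dominance Systems

**Corollary 12.** *For refuting CNF formulas, proofs with procedures simulate the system of Anders et al. (2026). The dominance system with orders given by a linear form simulates proofs with procedures if and only if $G_1$ simulates $G_2$.*

*Proof.* Anders et al. define an order using auxiliary variables. These are constrained by a specification that is derived by redundance, with witnesses that move only auxiliary variables. Applying these witnesses in turn computes a solution of the specification, provably in $\mathrm{PV}$. Evaluating the order on that solution gives a polynomial-time relation.

Their proof obligations state that this relation is a preorder, that redundance witnesses do not increase it, and that dominance witnesses strictly decrease it. Section 6.2 uses nothing else about orders. So $G_2$ simulates their system, and Theorem 10 gives the first claim. The second claim follows from Theorem 10 and the equivalence with $G_1$ (Kołodziejczyk & Thapen, 2024, Theorem 4). ∎

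## 7. Conclusion

We have shown that lemmas, and symmetric learning within sessions, can be certified by an unchanged dominance checker with a constant-factor overhead in cost, as long as no solution is logged after an unchecked deletion. We have also shown that recursive lemmas with outputs are sound and give exactly the strength of $G_2$.

Our translation works on a finished proof, since it replays the lemmas in reverse order. We do not know whether linear overhead is possible when the proof must be written in one pass while the solver runs. We have not implemented the translation, so its constant factor remains to be measured. Another question is whether the dominance step in Proposition 8 is needed, or whether redundance alone can certify symmetric learning at linear cost. Finally, it would be interesting to find solving techniques that can make use of recursive calls.

## References

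Anders, M., Bogaerts, B., Bogø, B., Gontier, A., Koops, W., McCreesh, C., Myreen, M. O., Nordström, J., Oertel, A., Rebola-Pardo, A., & Tan, Y. K. (2026). Faster certified symmetry breaking using orders with auxiliary variables. In *AAAI 2026*. arXiv:2511.16637.

Bogaerts, B., Gocht, S., McCreesh, C., & Nordström, J. (2023). Certified dominance and symmetry breaking for combinatorial optimisation. *Journal of Artificial Intelligence Research*, 77, 1539–1589.

Buss, S. R. (1986). *Bounded Arithmetic*. Bibliopolis.

Chiari, M., & Krajíček, J. (1998). Witnessing functions in bounded arithmetic and search problems. *Journal of Symbolic Logic*, 63(3).

Cook, S. A. (1975). Feasibly constructive proofs and the propositional calculus. In *STOC 1975*.

Devriendt, J., Bogaerts, B., & Bruynooghe, M. (2017). Symmetric explanation learning: Effective dynamic symmetry handling for SAT. In *SAT 2017*.

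Gaevoy, N. (2026). The power of small symmetries. arXiv:2606.25895.

Gocht, S., & Nordström, J. (2021). Certifying parity reasoning efficiently using pseudo-Boolean proofs. In *AAAI 2021*.

Kołodziejczyk, L. A., & Thapen, N. (2024). The strength of the dominance rule. In *SAT 2024*. arXiv:2406.13657.

Krajíček, J., & Pudlák, P. (1989). Propositional proof systems, the consistency of first order theories and the complexity of computations. *Journal of Symbolic Logic*, 54(3).

Krajíček, J., & Pudlák, P. (1990). Quantified propositional calculi and fragments of bounded arithmetic. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 36.

Krishnamurthy, B. (1985). Short proofs for tricky formulas. *Acta Informatica*, 22.

Skelley, A., & Thapen, N. (2011). The provably total search problems of bounded arithmetic. *Proceedings of the London Mathematical Society*, 103(1).

Tchinda, R. K., & Djamégni, C. T. (2020). On certifying the UNSAT result of dynamic symmetry-handling-based SAT solvers. *Constraints*, 25.
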